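# Constraint Modification Under Coupled Input Saturation: A Recovery Criterion for Channelwise Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article asks which input couplings allow a low-complexity controller to restore its performance constraints after relaxing them. The plants are square MIMO nonlinear systems in normal form, not necessarily open-loop stable. Along the trajectory, the gain matrix varies uniformly continuously in a compact set $\mathcal G$ of invertible matrices with positive diagonal. The load is bounded and eventually lies inside the actuator range by an arbitrarily small fixed margin. The answer is governed by the joint spectral radius $\varrho$ of the Gauss–Seidel projections of $\mathcal G$. If $\varrho\le1$, a model-free scheme with two scalar states and no gain condition keeps all signals bounded, restores the constraint in finite time, and then tightens it. If $\varrho>1$ and $\mathcal G$ is path connected, some such plant makes the error of this scheme unbounded. For first-order plants, the same obstruction defeats every locally Lipschitz controller whose inputs oppose their own errors, whatever its modification mechanism. For higher orders, it defeats those whose virtual control obeys a small growth bound. Finally, for constant couplings $I+E$ with singular values of $E$ at most $\mu_1\ge\mu_2\ge\cdots$, the worst case over all dimensions is governed by $\sum_k\mu_k/k$, with a threshold tending to $\pi/2$ as $\mu_1\to0$.

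## I. Introduction

Prescribed performance control (PPC) confines a tracking error to a chosen funnel without identifying or approximating the plant [2]. A saturated actuator may be unable to maintain that funnel. Early results therefore required a sufficiently large saturation level [3]. Constraint modification widens the funnel instead, which is useful provided that the original constraint returns once the task is feasible again.

Existing guarantees leave this return largely open. Berger [4], [5] obtains global solutions for arbitrary saturation levels, but the funnel need not be bounded, and boundedness is proved in [4] for sufficiently large levels. Trakas and Bechlioulis [6] treat input-to-state stable plants. Ni, Huang, Rovithakis and Yan [1] introduced a single scalar signal that both relaxes and tightens all constraints. They treat highly coupled plants that are bounded-input bounded-state (BIBS) stable. Their assumptions admit a zero gain matrix, so they cannot imply recovery. In their Remark 1, they ask for feasibility conditions without BIBS stability and identify input coupling as the difficulty.

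Sufficient conditions have since been obtained. Gkesoulis et al. [7] treat Euler–Lagrange plants whose gain has a positive definite symmetric part, with saturation levels above a bound that depends on the gains and the initial state. Dong, Guo and Berger [8] treat radial feedback under a Euclidean input limit with known uncertainty bounds. These results do not determine when coupled channels can use their whole actuator range.

The contributions of this article are as follows. *First*, we give a model-free bidirectional scheme for normal-form plants of any order. It recovers under every positive margin whenever the coupling satisfies $\varrho\le1$. Neither BIBS stability nor a plant-dependent gain is required. *Second*, we prove that for path-connected coupling sets this condition is also necessary, both for our scheme and for the channelwise controllers of Definition 1. A positive definite symmetric part is not enough. *Third*, for weak constant coupling we find a dimension-free test in terms of singular values, with an asymptotically sharp constant.

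Several tools come from earlier work. Products of coordinate projections are studied for desynchronized systems [9]. Norms adapted to oblique projections are central to the Skorokhod problem [10], [11]. Our scaling follows low-and-high-gain design [12], parametric Lyapunov equations [13] and dynamic gain scaling [14]. The sum $\sum_k\mu_k/k$ is the Macaev norm, which governs triangular truncation [15]. Truncation in turn governs Gauss–Seidel iteration in cyclic order [16], whereas arbitrary order is needed here. For that purpose we use truncated variation [17] to build a version of the interpolation norm of Pisier and Xu [18], whose finite-dimensional subspaces are logarithmically close to Euclidean. All estimates of this norm that we need are proved below.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $\iota_j$ is the $j$th unit vector, and $a_+=\max\{a,0\}$. In estimates, $c$ and $C$ are positive constants that do not depend on time and may change between lines.

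## II. Problem Statement

### A. System Description

Consider
$$\dot x_i=x_{i+1}\ \ (1\le i<n),\qquad \dot x_n=f(x,t)+g(x,t)\operatorname{sat}(u),\qquad y=x_1, \tag{1}$$
where $x_i,u\in\mathbb R^m$ and $\operatorname{sat}$ clips $u_j$ to $[-\bar u_j,\bar u_j]$, with $\bar u_j>0$. The unknown functions $f,g$ are locally bounded and measurable in $t$. They are locally Lipschitz in $x$, uniformly on bounded time intervals. The reference $y_d$ and its first $n$ derivatives are bounded.

Put $e=y-y_d$ and $G(t)=g(x(t),t)$. The *load* is $v=G^{-1}(y_d^{(n)}-f)$, so that
$$e^{(n)}=G(t)\xi,\qquad \xi:=\operatorname{sat}(u)-v. \tag{2}$$
Let $\mathcal G$ be a compact set of invertible $m\times m$ matrices with positive diagonal entries. The following assumptions concern the closed-loop trajectory on its interval of existence.

*Assumption 1:* $G(t)$ lies in $\mathcal G$ and is uniformly continuous.

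*Assumption 2:* The load is bounded. There are $\delta\in(0,1)$ and $t_f\ge0$ such that $|v_j(t)|\le(1-\delta)\bar u_j$ for all $j$ and $t\ge t_f$.

*Remark 1:* Any bounded overload is allowed before $t_f$. The assumptions can be checked beforehand if $f$ is bounded and $g$ depends only on time, or on the bounded reachable set of a BIBS plant. The controller does not know $\mathcal G$, $\delta$, $t_f$ or $\bar u$.

### B. Control Objective

Let $\rho(t)=(\rho_0-\rho_\infty)\exp(-lt)+\rho_\infty$, where $\rho_0>\rho_\infty>0$ and $l>0$. Let $\gamma\in(0,\rho_\infty)$ be the desired tightening.

*Control Problem:* Using $e,\dots,e^{(n-1)}$, generate $u$ and a modification signal $\sigma$ such that:

1. the solution is global and all closed-loop signals are bounded;
2. $\|e(t)\|<\rho(t)+\sigma(t)$ for all $t\ge0$;
3. $\sigma(t)\to-\gamma$, so that $\|e(t)\|<\rho(t)$ after a finite time.

For $G\in\mathcal G$, define the projections
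$$Q_j(G)p=p-\frac{p_j}{G_{jj}}G\iota_j,\qquad 1\le j\le m. \tag{3}$$
Thus $Q_j(G)p$ is the error left when actuator $j$, acting alone, cancels its own error. It is also the residual update of a Gauss–Seidel step. The joint spectral radius of these projections is
$$\varrho(\mathcal G)=\lim_{k\to\infty}\ \sup_{j_i,\ G_i\in\mathcal G}\|Q_{j_k}(G_k)\cdots Q_{j_1}(G_1)\|^{1/k}. \tag{4}$$

We use two published facts about compact sets of real matrices [19], [20, Ch. 2].

- **(F1)** If the joint spectral radius is at most one and there is no nontrivial common invariant subspace, then all members are nonexpansive in a common norm.
- **(F2)** If it exceeds one, then some finite product has an eigenvalue of modulus greater than one.

For the converse, a *controller* is any finite-dimensional dynamic state feedback, defined on an open set, whose vector field and output have the regularity required of $f$. It may depend on $\mathcal G$, $\delta$ and $y_d$. Write
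$$p=e^{(n-1)},\qquad r=\max_{1\le i<n}\|e^{(n-1-i)}\|^{1/(i+1)},$$
with $r=0$ if $n=1$.

*Definition 1:* A controller is *$\alpha$-channelwise* if there is $A\ge0$ such that, along every solution and for every $j$,
$$u_jp_j\le0\quad\text{whenever}\quad |p_j|>A+\alpha r. \tag{5}$$

For $n=1$, this covers $u_j=-k_je_j$ with arbitrary nonnegative gains, which may depend on all errors and on any number of modification signals. It includes the first-order case of [1]. For $n\ge2$, it covers laws in which $u_j$ opposes the difference between $p_j$ and a virtual control of magnitude at most $A+\alpha r$.

## III. Controller Design

### A. Bidirectional Modification Mechanism

The controller has two scalar states, $\sigma$ and $\kappa$. Define
$$\psi=\rho+\sigma,\qquad \lambda=(\kappa\psi)^{-1/n},\qquad \chi_i=\frac{e^{(i-1)}}{\psi\lambda^{i-1}}\quad(1\le i\le n). \tag{6}$$
With the barrier $B(a)=(2a-1)_+/(1-a)$ on $[0,1)$, let
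$$b=\sum_{i<n}B(\|\chi_i\|)+B(4^{1-n}\|\chi_n\|). \tag{7}$$
The mechanism is
$$\dot\sigma=\lambda\Big[b\psi-\frac{\beta}{\kappa}(\sigma+\gamma)\Big],\qquad \dot\kappa=\lambda\min\{b,1\}, \tag{8}$$
with $\sigma(0)=0$, $\kappa(0)=1$ and any $\beta>0$. We choose $\rho_0$ so that the arguments of $B$ are initially less than one. Every sufficiently large $\rho_0$ has this property.

### B. Control Law

With $a_i=\binom{n-1}{i-1}$, set
$$s=\sum_{i=1}^na_i\chi_i,\qquad u=-\kappa(1+\psi)s. \tag{9}$$

*Remark 2:* The shared bidirectional signal is taken from [1]. Here it is driven by the normalized errors rather than the saturation deficiency, so it can also widen the funnel without saturation. It sets the bandwidth $\lambda$ as well, while $\kappa$ adapts to the unknown margin. Unlike [1], the design requires a normal form and $n-1$ derivatives of the reference.

## IV. Stability Analysis

*Theorem 1:* Let $n,m\ge1$.

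1. If $\varrho(\mathcal G)\le1$, then (6)–(9) solves the control problem for every plant (1) satisfying Assumptions 1 and 2.
2. Suppose that $\varrho(\mathcal G)>1$ and $\mathcal G$ is path connected. Then there are $\alpha,\delta>0$, depending only on $\mathcal G,n,\bar u$, with the following property. For every $\alpha$-channelwise controller, reference and initial state, some plant satisfying Assumptions 1 and 2 with margin $\delta$ makes the solution end in finite time or makes $e$ unbounded. For (6)–(9), some such plant makes $e$ unbounded. In both cases, $f$ and $g$ can be taken to depend only on time.

*Proof:* The proof has six stages. Stages I and II analyze saturated motion, Stages III–V prove the first assertion, and Stage VI proves the second.

**Stage I: A decreasing norm.** Assume $\varrho(\mathcal G)\le1$ and fix $d,M>0$. Consider absolutely continuous $S$ satisfying, almost everywhere,
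$$\dot S=G(t)\xi+w,\quad G(t)\in\mathcal G,\quad \|\xi\|,\|w\|\le M,\quad \xi_j\operatorname{sgn}S_j\le-d\ \text{ if }|S_j|>\theta. \tag{10}$$
We claim that there are a norm $N$ and $c_0,C_0>0$ such that, when $\theta=0$,
$$\frac{d}{dt}N(S)\le-2c_0+C_0\|w\|\quad\text{a.e. where }S\ne0. \tag{11}$$

Suppose first that the projections have no nontrivial common invariant subspace, and take $N$ from (F1). Fix a time at which (10) holds, $S\ne0$, and both $S$ and $N(S)$ are differentiable. With $N^*$ the dual norm, the set
$$\mathcal K=\{z:N^*(z)\le1,\ z^\top S=N(S)\}$$
is nonempty, compact and convex. Every $z\in\mathcal K$ satisfies $\frac d{dt}N(S)=z^\top\dot S$, because $N(S(\cdot))-z^\top S(\cdot)$ has a minimum at this time.

Let $Z=\{j:S_j=0\}$. For $j\in Z$ we have $Q_jS=S$, so $Q_j^\top$ maps $\mathcal K$ into itself. By Brouwer's theorem, the average of these maps has a fixed point $z\in\mathcal K$. The fixed-point equation gives $z^\top G\iota_j=0$ for every $j\in Z$. If $Z$ is empty, take any $z\in\mathcal K$.

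For $j\notin Z$, the inequality $z^\top Q_jS\le N(S)=z^\top S$ gives $(z^\top G\iota_j)S_j\ge0$. Therefore
$$z^\top G\xi\le-d\sum_j|z^\top G\iota_j|\le-c,$$
since $N^*(z)=1$ and $G^{-1}$ is bounded on $\mathcal G$. This proves (11) in the present case.

In general, let $X$ be a common invariant subspace and put $Y=\{j:X\not\subset\iota_j^\perp\}$. Then $X\subset\operatorname{span}\{\iota_j:j\in Y\}$, and (3) shows that $X$ contains the independent vectors $G\iota_j$, $j\in Y$. Hence $X$ equals this coordinate subspace and is invariant under every $G\in\mathcal G$.

Permute the channels so that all $G\in\mathcal G$ are block lower triangular with as many blocks as possible. The projections of each diagonal block then have no nontrivial common invariant subspace. Their joint spectral radius is at most one, since their products are diagonal blocks of products of (3). Let $N_k$ be the resulting norm for block $k$, and put $N(S)=\sum_k\epsilon^kN_k(S^{(k)})$.

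At almost every time, each vanishing block of $S$ has zero derivative. If $k$ is the first nonvanishing block, the earlier blocks of $\xi$ are therefore $O(\|w\|)$. Thus $N_k$ has derivative at most $-c+C\|w\|$, and each later norm has derivative at most $C(1+\|w\|)$. A sufficiently small $\epsilon$ gives (11).

**Stage II: A thin unsaturated layer.** Fix also a modulus of continuity for $G$. We claim that there is $\theta_0>0$ with the following property. Suppose $0<h\le1$, that (10) holds on $[t,t+h]$ with $\theta=\theta_0h$, and that $N(S)\ge h$ there. Then
$$N(S(t+h))\le N(S(t))-c_0h+C_0\int_t^{t+h}\|w\|. \tag{12}$$

Dividing time and $S$ by $h$ reduces the claim to $[0,1]$ without worsening the modulus. Suppose that it fails for data $(S^k,G^k,\xi^k,w^k)$ with $\theta_k\to0$. Pass to a subsequence along which:

- $G^k\to G$ and $S^k-S^k(0)\to\Delta$ uniformly;
- $\xi^k\rightharpoonup\xi$ and $w^k\rightharpoonup w$ in $L^2$;
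- each $S_j^k(0)$ converges in $[-\infty,\infty]$.

Then $\dot\Delta=G\xi+w$. Put $\tilde S_j^k=\Delta_j+\lim_iS_j^i(0)$ if that limit is finite, and $\tilde S_j^k=\Delta_j+S_j^k(0)$ otherwise. We have $\tilde S^k-S^k\to0$ uniformly, so $\tilde S^k$ never vanishes for large $k$.

The sign inequality in (10) passes to the weak limit on every compact interval where a finite limiting coordinate is nonzero. For an infinite coordinate it passes to the limit on all of $[0,1]$. Hence $\tilde S^k$ satisfies (10) with $\theta=0$ for large $k$. Integrating (11), and using $\int\|w\|\le\liminf\int\|w^k\|$, gives (12) for large $k$. This is a contradiction.

**Stage III: Global existence.** This stage uses only boundedness of $G$ and $v$. There is a unique maximal solution in the open set where $\psi,\kappa>0$ and the arguments in (7) are less than one. By (8), $\sigma>-\gamma$ and $\kappa$ is nondecreasing. Thus $\psi>\rho_\infty-\gamma$, the bandwidth $\lambda$ is bounded, and $\kappa\le C(1+t)$.

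Let a prime denote differentiation with respect to $\tau=\int_0^t\lambda$. Put $\nu_i=(n-i+1)/n$, so that $\chi_i=\psi^{-\nu_i}\kappa^{1-\nu_i}e^{(i-1)}$. Then
$$\chi_i'=\chi_{i+1}-(\nu_ib-\omega_i)\chi_i,\qquad \chi_{n+1}:=\kappa G\xi, \tag{13}$$
where
$$\omega_i=\nu_i\Big(\frac{\beta(\sigma+\gamma)}{\kappa\psi}+\frac{|\dot\rho|}{\lambda\psi}\Big)+(1-\nu_i)\frac{\min\{b,1\}}\kappa .$$
We have $\sigma+\gamma<\psi$ and $|\dot\rho|/(\lambda\psi)\le C\kappa\exp(-lt)\le C/\kappa$. Hence $0\le\omega_i\le C/\kappa$.

Whenever the $i$th term of (7) is positive, $\|\chi_i\|>1/2$ and
$$\|\chi_i\|'\le\|\chi_{i+1}\|+C-\frac b{2n}.$$
That term therefore decreases once it exceeds a suitable constant $C$ if $i<n$, or $C\kappa$ if $i=n$. Moreover, $\|s\|\le1/2$ implies $\|\chi_n\|\le2^{n-1}-1/2\le4^{n-1}/2$, and then the last term of (7) vanishes. Consequently,
$$b\le C\kappa\ \text{ always},\qquad b\le C\ \text{ whenever }\|s\|\le1/2. \tag{14}$$
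On bounded time intervals, $\kappa$ and $b$ are bounded, and so is $\sigma$ because $\dot\sigma\le\lambda b\psi$. The solution thus stays in a compact subset of its domain on each such interval. It is therefore global.

**Stage IV: Boundedness of $\kappa$.** Suppose that $\kappa\to\infty$. Since $\kappa\le1+\tau$, also $\tau\to\infty$. We show that every $\chi_i$ tends to zero.

We first estimate $\eta=(\chi_1,\dots,\chi_{n-1})$. If $n=1$, take $V=0$ below. Otherwise let $J$ be the upper shift on $\mathbb R^{n-1}$, and put
$$\iota=\iota_{n-1},\quad \phi(t)=\exp(-Jt)\iota,\quad W=\int_0^\infty\exp(-t)\phi\phi^\top dt\succ0,\quad D=\operatorname{diag}(n,\dots,2).$$
Since $\dot\phi=-J\phi$ and $t\dot\phi=(D-2I)\phi$, integration by parts gives
$$JW+WJ^\top=\iota\iota^\top-W,\qquad DW+WD\succeq3W.$$
The companion matrix $F=J-\iota\iota^\top W^{-1}=-W(J^\top+I)W^{-1}$ has all eigenvalues equal to $-1$. Its last row is therefore $-(a_1,\dots,a_{n-1})$, and $FW+WF^\top\preceq-W$. By (13),
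$$\eta'=\big((F-bD/n)\otimes I\big)\eta+\iota\otimes s+O(1/\kappa).$$
Thus $V=(\eta^\top(W^{-1}\otimes I)\eta)^{1/2}$ satisfies, almost everywhere,
$$V'\le-\Big(\frac12+\frac{3b}{2n}\Big)V+C\Big(\|s\|+\frac1\kappa\Big). \tag{15}$$

Put $q=\psi\lambda^{n-1}=1/(\kappa\lambda)$ and $S=qs$. For any absolutely continuous signal $X$,
$$\frac d{dt}(qX)=\frac1\kappa\Big[X'+\Big(\frac bn-\omega_n\Big)X\Big].$$
Applying this identity to $X=s$, $X=1$ and $X=V$ yields
$$\dot S=G\xi+w,\quad \|w\|\le\frac{C(1+bV)}\kappa,\quad |\dot q|\le\frac{C(1+b)}\kappa,\quad \frac d{dt}(qV)\le\frac{C-bV/(2n)}\kappa. \tag{16}$$
By (14), $w$ and $\dot q$ are bounded and $\|\dot s\|\le C/q$. Integrating the last inequality of (16) gives
$$\int_0^t\|w\|\le C+C\int_0^t\kappa^{-1}=o(t). \tag{17}$$

Take $N$ and $\theta_0$ from Stages I and II, with $d=\delta\min_j\bar u_j$ and $M$ a bound for $\xi$ and $w$. Fix any $\vartheta>0$ so small that $N(s)\le3\vartheta$ implies $\|s\|\le1/2$. Starting from a large $t_0\ge t_f$, define windows by
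$$t_{k+1}=t_k+h_k,\qquad h_k=\epsilon\min\{1,q(t_k)\}.$$
Since $q$ is continuous and positive, $t_k\to\infty$. Choose $\epsilon\le\min\{1,\vartheta/4\}$, independently of $t_0$, so that on each window $q$ stays within a factor two of $q(t_k)$ and $N(s)$ changes by at most $\vartheta/2$.

We have $q\le\psi^{1/n}\le1+\psi$, and hence $q/(1+\psi)\le\min\{1,q\}$. On the $k$th window, $|S_j|>\theta_0h_k$ therefore implies
$$|u_j|=\kappa(1+\psi)|S_j|/q\ge\kappa\theta_0\epsilon/2\ge\bar u_j,$$
provided $t_0$ is large. By Assumption 2, (10) holds with $\theta=\theta_0h_k$. If $N(s(t_k))\ge\vartheta$, then $N(S)\ge\vartheta q(t_k)/4\ge h_k$ on the window, so (12) applies.

If $N(s(t_k))\ge\vartheta$ for every $k$, summing (12) and using (17) makes $N(S)$ negative. Hence $N(s(t_k))<\vartheta$ for some $k$.

The bound $N(s(t_k))\le2\vartheta$ then persists. This is immediate on a window with $N(s(t_k))<\vartheta$. On a window with $\vartheta\le N(s(t_k))\le2\vartheta$, (14) and (16) give $\|w\|+|\dot q|\le C/\kappa$. By (12), $N(S)-2\vartheta q$ decreases across that window when $t_0$ is large.

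Thus $\limsup N(s)\le3\vartheta$ for every small $\vartheta$, so $s\to0$. By (15), $\eta\to0$, and then $\chi_n\to0$. It follows that $b=0$ eventually, so $\kappa$ is eventually constant. This contradiction proves that $\kappa$ is bounded.

**Stage V: Recovery.** This stage uses only Stage III and $\kappa\le\bar\kappa<\infty$. By (14), $b$ is bounded. We have $\tau\to\infty$, since otherwise $\psi'\le b\psi$ would bound $\psi$ and keep $\lambda$ away from zero.

The $\chi_i'$ are bounded and the barrier arguments stay away from one, so $b$ is Lipschitz in $\tau$. Since $\int\min\{b,1\}\,d\tau\le\bar\kappa$, Barbalat's lemma gives $b\to0$. Finally,
$$(\sigma+\gamma)'\le b\rho_0-(\beta/\bar\kappa-b)(\sigma+\gamma),$$
so $\sigma\to-\gamma$. By (6) and (9), all signals are bounded, and $\|\chi_1\|<1$ is the modified constraint. This proves the first assertion.

**Stage VI: Necessity.** By (F2), some product $\Pi=Q_{j_K}(G_K)\cdots Q_{j_1}(G_1)$ has an eigenvalue outside the closed unit disc. Split $p=p_{\rm u}+p_{\rm s}$ according to the eigenvalues outside and inside that disc. After replacing $\Pi$ by a power, there is $\Lambda\ge1$ with
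$$\|\Pi p_{\rm u}\|\ge4\Lambda\|p_{\rm u}\|,\qquad \|\Pi p_{\rm s}\|\le\Lambda\|p_{\rm s}\|.$$
Put $|p|_\circ=\max\{\|p_{\rm u}\|,\|p_{\rm s}\|\}$ and $\mathcal C=\{p\ne0:\|p_{\rm s}\|\le\|p_{\rm u}\|\}$. Then
$$p\in\mathcal C,\ \ |p^+-\Pi p|_\circ\le|p|_\circ\quad\Longrightarrow\quad p^+\in\mathcal C,\ \ |p^+|_\circ\ge3|p|_\circ. \tag{18}$$

We generate $G$ and $v$ by feedback and record them as functions of time. By uniqueness, the plant $g=G(t)$, $f=y_d^{(n)}-G(t)v(t)$ reproduces the same solution. If the solution ends in finite time, we extend $v$ by zero and $G$ by a constant, and the claim holds. Assume therefore that it does not.

Initially hold $G=G_K$. The load $v=\operatorname{sat}(u)-G^{-1}e_*^{(n)}$ makes $e$ follow any polynomial $e_*$ with matching initial data. We use this bounded overload to reach, at a time $t_f$, a state with $r=0$, $p\in\mathcal C$ and $P_0:=|p|_\circ$ as large as desired.

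Afterwards we proceed in rounds. Let $P_k$ be the value of $|p|_\circ$ at the start of round $k$, and let $\vartheta>0$ be small. Each round has $K$ phases. Phase $i$, with $j=j_i$, has two steps.

1. Move $G$ to $G_i$ along a fixed path in $\mathcal G$, taking time $P_0$, with $v=(1-\delta)\operatorname{sat}(u)$.
2. While $|p_j|>\vartheta P_k$, apply $v_j=(1-\delta)\bar u_j\operatorname{sgn}p_j$, and keep the other components of $v$ equal to those of $(1-\delta)\operatorname{sat}(u)$.

These signals satisfy Assumptions 1 and 2. Suppose for the moment that, during round $k$,
$$A+\alpha r<\vartheta P_k. \tag{19}$$

Step 1 changes $p$ by $O(\delta P_0)$. In step 2, (5) gives $\xi_j\operatorname{sgn}p_j\le-(1-\delta)\bar u_j$, while the other components of $\xi$ are $O(\delta)$. For small $\delta$, step 2 therefore lasts at most $C\|p^-\|$, where $p^-$ is its initial value. Since $Q_j(G_i)G_i\iota_j=0$, the vector $Q_j(G_i)p$ moves at speed $O(\delta)$. The final value satisfies $|p_j^+|\le\vartheta P_k$, so
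$$p^+=Q_j(G_i)p^-+O(\delta\|p^-\|+\vartheta P_k).$$

By induction over the phases, the round lasts at most $CP_k$, keeps $\|p\|\le CP_k$, and maps $p$ to $\Pi p+O((\delta+\vartheta)P_k)$. The constants do not depend on the controller or on small $\delta,\vartheta$. Fix $\delta,\vartheta$ so that (18) applies. Then $P_{k+1}\ge3P_k$.

In round $k$ we thus have $t-t_f\le CP_k$, and repeated integration of $p$ gives $r\le C_1P_k$. Choose $\alpha=\vartheta/(3C_1)$ and $P_0>3A/\vartheta$. At a first failure of (19), these estimates would give $A+\alpha r\le2\vartheta P_k/3$. Hence (19) never fails.

Since $\dot p$ is bounded and $P_k\to\infty$, the rounds exhaust $[t_f,\infty)$. If $e$ were bounded, boundedness of $e^{(n)}$ and the Landau–Kolmogorov inequality would bound $p$. Therefore $e$ is unbounded.

It remains to treat (6)–(9), whose solutions are global by Stage III. For $1\le i<n$, the bound $\|\chi_{n-i}\|<1$ reads $\lambda^{i+1}\|e^{(n-1-i)}\|<1/\kappa$. Hence $\lambda^i\|e^{(n-1-i)}\|\le\kappa^{-1/2}r$. Because
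$$S=p+\sum_{i=1}^{n-1}a_{n-i}\lambda^ie^{(n-1-i)},$$
property (5) holds with $A=0$ once $2^{n-1}\kappa^{-1/2}\le\alpha$. To reach this regime, begin the overload by steering $e$ to a constant of norm greater than $\rho_0$, and hold it there with $v=\operatorname{sat}(u)$. By Stage V, $\kappa$ cannot remain bounded under this load. Once it is large enough, apply the construction above. ∎

*Remark 3:* Each push in Stage VI helps one channel reduce its own error, so no rescaling of a sign-preserving feedback can oppose it. The obstruction belongs to this architecture. If $G$ is constant and known, the first assertion applies to the decoupled output $G^{-1}y$. The converse does not cover reference modification [21] or higher-order laws that violate (5).

*Remark 4:* For $n=1$ and $A=0$, no overload is needed when $e(0)\in\mathcal C$, however small $e(0)$ is. BIBS stability limits the growth but does not prevent it. The stable plant $\dot e=-\epsilon e+G(\operatorname{sat}(u)-\tilde v(t))$, with the recorded load $\tilde v=v-\epsilon G^{-1}e$, has the same trajectory. This load retains margin $\delta/2$ until $\|e\|$ reaches $c/\epsilon$.

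The radius (4) involves products of every length. The next theorem gives an explicit test for a constant coupling $I+E$. Let $\mu_1(E)\ge\mu_2(E)\ge\cdots$ be the singular values of $E$, and put $\|E\|_{\rm M}=\sum_k\mu_k(E)/k$.

*Theorem 2:*

1. For every $\epsilon>0$ there is $C_\epsilon\ge1$, independent of $m$, such that
$$\Big(\frac2\pi+\epsilon\Big)\|E\|_{\rm M}+C_\epsilon\|E\|<1\quad\Longrightarrow\quad\varrho(\{I+E\})\le1. \tag{20}$$
2. Let $\bar\mu_1\ge\bar\mu_2\ge\cdots\ge0$ be finitely supported, with $\sum_{k\ge2}\bar\mu_k/k>\pi/2$. For every sufficiently large even $m$, there is a skew-symmetric $E\in\mathbb R^{m\times m}$ with $\mu_k(E)\le\bar\mu_k$ for all $k$ and $\varrho(\{I+E\})>1$.

*Proof:* We introduce a measure of oscillation that sampling and holding cannot increase, and bound the gain of $E$ in that measure.

**Stage I: The oscillation measure.** For a finite real sequence or a continuous piecewise linear function $x$, let
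$$T_c(x)=\sup\sum_I(|\Delta_Ix|-c)_+,\qquad c\ge0.$$
The supremum is over finite families of nonoverlapping intervals, and $\Delta_Ix$ is the increment over $I$. For vector-valued $x$, put
$$\Phi(x)=\sum_j\int_0^\infty T_c(x_j)\,dc.$$
This functional is convex, even and homogeneous of degree two, so $\sqrt\Phi$ is a seminorm. Deleting or repeating terms cannot increase $T_c$. Linear interpolation leaves $T_c$ unchanged, because the sum is convex in the positions of the endpoints within each segment. If $x$ starts and ends at zero, then $\|x(t)\|^2\le\Phi(x)$ for every $t$.

**Stage II: An area inequality.** Let $\Omega$ be skew-symmetric, with $\|\Omega\|\le1$ and rank at most $d$, where $d\ge1$. For a closed polygon $z$, put $\mathcal A(z)=\frac12\oint z^\top\Omega\,dz$. We prove that, in every dimension,
$$|\mathcal A(z)|\le\Big[\Big(\frac1\pi+\epsilon\Big)\ln d+C_\epsilon\Big]\Phi(z). \tag{21}$$

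*One arc.* Fix $R\ge8$ and $h>0$. Let $X:[0,\ell]\to\mathbb R^{m'}$ be a unit-speed polygonal arc that stays within distance $Rh$ of its initial point. Let $U$ be the supremum of $\sum_I\|\Delta_IX\|^2$ over nonoverlapping families. We claim that the loop formed by the arc and its chord satisfies
$$|\mathcal A|\le K_RU+3h\ell,\qquad K_R=\frac{\ln R+2\sqrt{\ln R}+15}{\pi}. \tag{22}$$

Assume $X(0)=0$ and put $H=\max\|X\|$, so that $H^2\le\min\{U,R^2h^2\}$. Let $\bar X(t)=tX(\ell)/\ell$ and $Y=X-\bar X$. Since $\|Y\|\le2H$, integration by parts gives
$$|\mathcal A|\le\frac12\Big|\int Y^\top\Omega\dot Y\Big|+2U.$$
Extend $X,\bar X,Y$ by constants outside $[0,\ell]$, and write $D_aY=Y(\cdot+a)-Y$. With the unitary Fourier transform, Plancherel's theorem gives
$$\Big|\int Y^\top\Omega\dot Y\Big|\le\int|\omega|\,\|\hat Y(\omega)\|^2d\omega=\frac1\pi\int_0^\infty\|D_aY\|_{L^2}^2\frac{da}{a^2}.$$
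We also have
$$\|D_aX\|_{L^2}^2\le\min\{a^2\ell,aU\},\qquad \|D_a\bar X\|_{L^2}^2\le a^2H^2/\ell,\qquad \|D_aY\|_{L^2}^2\le16H^2\ell.$$
The bound $aU$ follows by integrating over the shifts of a grid with mesh $a$.

Split the integral at $a_*=\min\{\ell,R^2h\}$. Below $a_*$, the corresponding integrals for $X$ and $\bar X$ are at most $h\ell+2U\ln R$ and $U$. Above $a_*$, the integral for $Y$ is at most $16(U+h\ell)$. Apply $(x+y)^2\le(1+\theta)x^2+(1+1/\theta)y^2$ with $\theta=(\ln R)^{-1/2}$. This yields
$$\int_0^\infty\|D_aY\|_{L^2}^2\frac{da}{a^2}\le\big(2\ln R+3\sqrt{\ln R}+17\big)U+18h\ell,$$
and (22) follows.

*Successive coarsening.* Normalize $\Phi(z)=1$, and put $p_j=\Phi(z_j)^{1/2}$. Constant coordinates may be omitted from the sums below. Let $\mathsf P$ be the orthogonal projection onto the range of $\Omega$, and put $q_j=\|\mathsf P\iota_j\|$. Then $\sum p_j^2=1$ and $\sum q_j^2\le d$. Areas are unchanged by $\mathsf P$, and we measure all distances and lengths after applying it.

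Fix $h_0>0$, and put $h_k=R^kh_0$ and $z^{-1}=z$. To obtain $z^k$, traverse $z^{k-1}$ from its initial point, repeatedly marking the first point at distance $h_k$ from the previous mark. Mark the final point too, and join successive marks by segments. By Stage I, $T_c(z_j^k)\le T_c(z_j)$. Also, $z^k$ is a point for large $k$. Let $L_k$ be its length.

Consider an increment $\Delta$ of $z^k$ with $a:=\|\mathsf P\Delta\|\le2Rh_k$, and put $\Lambda_k=2R\sqrt d\,h_k$. Cut each $|\Delta_j|$ at the levels $h_kp_j/R$ and $\Lambda_kp_j$. This writes $\Delta$ as the sum of a lower, a middle and an upper part, with
$$\|\Delta^{\rm lo}\|\le h_k/R,\qquad |\Delta_j^{\rm mid}|^2\le2\int_{h_kp_j/R}^{\Lambda_kp_j}(|\Delta_j|-c)_+dc,\qquad |\Delta_j^{\rm up}|=(|\Delta_j|-\Lambda_kp_j)_+.$$
Multiply the triangle inequality for $a$ by $2a$, and use $2a\|\Delta^{\rm mid}\|\le a^2+\|\Delta^{\rm mid}\|^2$. We obtain
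$$a^2\le2ah_k/R+\|\Delta^{\rm mid}\|^2+4Rh_k\sum_jq_j|\Delta_j^{\rm up}|.$$
Every nonoverlapping family of such increments therefore satisfies
$$\sum a^2\le W_k+2h_kL_k/R, \tag{23}$$
where
$$W_k=2\sum_j\int_{h_kp_j/R}^{\Lambda_kp_j}T_c(z_j)\,dc+\frac{2\Lambda_k}{\sqrt d}\sum_jq_jT_{\Lambda_kp_j}(z_j).$$

For each $j$, a given $c$ lies in at most $4+\ln d/(2\ln R)$ of these integration ranges. Since $T_c$ is nonincreasing in $c$, we also have $\sum_k\Lambda_kp_jT_{\Lambda_kp_j}(z_j)\le2p_j^2$. Together with $\sum_jp_jq_j\le\sqrt d$, this gives
$$\sum_{k\ge0}W_k\le12+\frac{\ln d}{\ln R}. \tag{24}$$

All edges of the closed polygon $z^k$ have length $h_k$, except possibly a shorter last edge. Their squared lengths sum to at least $h_kL_k/2$. Hence (23) gives $h_kL_k\le4W_k$.

The difference $\mathcal A(z^k)-\mathcal A(z^{k+1})$ is the sum of the areas of the loops between consecutive marks. By (23), the values $U$ of the corresponding arcs sum to at most $(1+8/R)W_k$. Applying (22) with $h=h_k$ and summing over $k$ yields
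$$|\mathcal A(z^0)|\le\big[(1+8/R)K_R+12\big]\Big(12+\frac{\ln d}{\ln R}\Big).$$
Moreover, $|\mathcal A(z)-\mathcal A(z^0)|\le h_0\operatorname{length}(z)/2$, so letting $h_0\to0$ gives the same bound for $z$. As $R\to\infty$, the coefficient of $\ln d$ tends to $1/\pi$. This proves (21).

**Stage III: Sufficiency.** Let $y$ be a finite real sequence. The function $T_c(y)$ is a maximum of finitely many affine functions of $c$. Choose a maximizing family $\mathcal F_c$, piecewise constant in $c$, with
$$T_c(y)=\sum_{I\in\mathcal F_c}(|\Delta_Iy|-c),\qquad |\mathcal F_c|=-\partial_cT_c(y)\ \text{ a.e.}$$
Regard the intervals as open on the left, and define
$$\varphi^c=\sum_{I\in\mathcal F_c}\operatorname{sgn}(\Delta_Iy)\mathbf 1_I,\qquad \varphi=\int_0^\infty\varphi^c\,dc,$$
extended by zero at both ends. Then
$$\sum_t\varphi(t)\big(y(t)-y(t-1)\big)=\int_0^\infty(T_c-c\,\partial_cT_c)\,dc=2\Phi(y). \tag{25}$$
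We have $|\varphi^c|\le1$, and the total variation of $\varphi^c$ is at most $2|\mathcal F_c|$. Hence
$$T_a(\varphi)\le\int_{a/2}^\infty2|\mathcal F_c|\,dc=2T_{a/2}(y),\qquad\text{so}\qquad \Phi(\varphi)\le4\Phi(y). \tag{26}$$

Now let $x$ be a vector sequence starting and ending at zero. Let $E_k$ have norm at most one and rank at most $k$, and apply this construction to each coordinate of $y=E_kx$. For $a>0$, form the closed polygon $z=(a\varphi/2,\,x/a)$ by updating first $\varphi$ and then $x$ at each step. Take
$$\Omega=\begin{bmatrix}0&E_k\\-E_k^\top&0\end{bmatrix}.$$
By (25) and (26), $\mathcal A(z)=\Phi(y)$ and $\Phi(z)\le a^2\Phi(y)+a^{-2}\Phi(x)$. Apply (21) with $d=2k$, optimize over $a$, and rename the constants. This gives
$$\sqrt{\Phi(E_kx)}\le\big[(2/\pi+\epsilon)\ln k+C_\epsilon\big]\sqrt{\Phi(x)}.$$
The singular value decomposition writes $E=\sum_k(\mu_k-\mu_{k+1})E_k$ with such matrices $E_k$ and $\mu_{m+1}=0$. Since $\ln k\le\sum_{i\le k}1/i$,
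$$\sqrt{\Phi(Ex)}\le\Theta\sqrt{\Phi(x)},\qquad \Theta:=(2/\pi+\epsilon)\|E\|_{\rm M}+C_\epsilon\|E\|. \tag{27}$$

Suppose $\Theta<1$, with $C_\epsilon\ge1$. Then $G=I+E$ is invertible and has positive diagonal. Take any finite orbit $p(t)=Q_{j_t}(G)p(t-1)$, $1\le t\le K$. Put $\zeta=G^{-1}p$, and extend it by $\zeta(-1)=\zeta(K+1)=0$.

Step $t$ changes only coordinate $j_t$ of $\zeta$, after which $\zeta_{j_t}(t)=-(E\zeta(t))_{j_t}$. Thus $\zeta_j$ is a sampled and held copy of $-(E\zeta)_j$, plus one rectangular pulse of height $\zeta_j(0)$ that lasts until its first update or the end of the orbit. The pulse has $\Phi=\zeta_j(0)^2$. Therefore
$$\sqrt{\Phi(\zeta)}\le\sqrt{\Phi(E\zeta)}+\|\zeta(0)\|\le\Theta\sqrt{\Phi(\zeta)}+\|\zeta(0)\|.$$
It follows that $\|\zeta(K)\|\le\|\zeta(0)\|/(1-\Theta)$ for every orbit. All products are thus uniformly bounded, which proves (20).

**Stage IV: Sharpness.** Let $m$ be even and $\Sigma_{ij}=\operatorname{sgn}(i-j)$. Whenever $w^m=-1$, the vector $(w^j)_j$ is an eigenvector of $\Sigma$ with eigenvalue $(w+1)/(w-1)$. Hence
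$$\Sigma=\sum_{j=1}^{m/2}\cot\frac{(2j-1)\pi}{2m}\,Z_j,$$
where the $Z_j$ are quarter turns on mutually orthogonal planes and vanish on their orthogonal complements. Put $E=-\sum_j\bar\mu_{2j}Z_j$. Then $\mu_k(E)\le\bar\mu_k$.

Write $E=L-L^\top$ with $L$ strictly lower triangular, and put $H=I+L+L^\top$. As $m\to\infty$,
$$\frac{\mathbf 1^\top H\mathbf 1}{m}=1+\frac1m\sum_{i,j}\Sigma_{ij}E_{ij}\ \longrightarrow\ 1-\frac4\pi\sum_j\frac{\bar\mu_{2j}}{2j-1}\ \le\ 1-\frac2\pi\sum_{k\ge2}\frac{\bar\mu_k}k<0.$$
Fix $m$ for which $\mathbf 1^\top H\mathbf 1<0$. The sweep $Q_m\cdots Q_1$ is similar to $\Gamma=(I+L)^{-1}L^\top$. For $x^+=-\Gamma x$ we have $(I+L)(x-x^+)=Hx$, which gives the classical Gauss–Seidel energy identity
$$x^{+\top}Hx^+=x^\top Hx-\|x-x^+\|^2.$$
Since $H$ is symmetric, $\|x-x^+\|^2\ge c\|Hx\|^2\ge c'|x^\top Hx|$ with $c'>0$. Starting from $x=\mathbf 1$, the energy is negative and grows geometrically in magnitude. Hence $\Gamma$ has spectral radius greater than one. ∎

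*Remark 5:* As $\|E\|\to0$, the two thresholds in Theorem 2 meet at $\pi/2$ for every profile of singular values. The constant $C_\epsilon$ from the proof is large, so the sharpness is asymptotic. Since $Q_j(GD)=Q_j(G)$ for positive diagonal $D$, the test also covers time-varying actuator effectiveness subject to Assumption 1.

## V. Examples

The following examples are analytic.

*Couplings that pass.* If $G$ is constant, symmetric and positive definite, the maps (3) are orthogonal projections in the inner product defined by $G^{-1}$. Hence $\varrho\le1$, however strong the coupling is. If $\sum_{i\ne j}|G_{ij}|\le G_{jj}$ throughout $\mathcal G$, the maps are nonexpansive in the $1$-norm, and again $\varrho\le1$.

*Two channels.* After the first projection, every orbit lies on the two coordinate axes, and each change of axis multiplies it by an off-diagonal ratio. Therefore
$$\varrho(\mathcal G)\le1\iff\max_{G\in\mathcal G}\Big|\frac{G_{21}}{G_{11}}\Big|\cdot\max_{G\in\mathcal G}\Big|\frac{G_{12}}{G_{22}}\Big|\le1. \tag{28}$$
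The segment joining $\left[\begin{smallmatrix}1&2\\2&5\end{smallmatrix}\right]$ to $\left[\begin{smallmatrix}5&2\\2&1\end{smallmatrix}\right]$ fails (28), although each member is symmetric positive definite and passes on its own. Testing frozen gain matrices is thus insufficient.

*Failure at a large margin.* The matrix $G=\left[\begin{smallmatrix}1&a\\-a&1\end{smallmatrix}\right]$ has symmetric part $I$, yet it fails (28) for $a>1$. Take $n=1$, $\bar u_j=1$ and the fully saturated law $u=-\operatorname{sgn}e$. Apply $v=(\vartheta,-\vartheta)$, with $0<\vartheta<1$, in the first quadrant, and its successive quarter turns in the other quadrants. Each quarter turn of the error multiplies its size by
$$\frac{a(1+\vartheta)-(1-\vartheta)}{(1+\vartheta)+a(1-\vartheta)},$$
which exceeds one exactly when $\vartheta>1/a$. For $a=3$, a load using just over one third of the actuator range makes the error diverge.

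## VI. Conclusion

For normal-form plants with a path-connected coupling set, the proposed scheme recovers under Assumptions 1 and 2, for every margin, exactly when the Gauss–Seidel projections have joint spectral radius at most one. For first-order plants, no channelwise modification mechanism can improve this criterion. For higher orders, the same holds under the growth bound in Definition 1. For weak constant coupling, the worst case is governed by the Macaev norm with threshold $\pi/2$. The proof gives no bound on the peak relaxation or the recovery time. Such bounds, strict-feedback plants, and higher-order controllers with unrestricted virtual controls remain to be treated.
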